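# A network of spiking neurons recovers sparse signals with full-size spikes

Claude

*Autonomous unpublished manuscript*

**The hybrid distributed algorithm (HDA) of Hu, Genkin and Chklovskii is a network of integrate-and-fire neurons whose spikes are as large as the firing threshold. Its firing rates are known to reproduce the input, but the evidence that they find the sparse solution has been numerical. Here we prove sparse recovery guarantees for the unmodified network, valid at all times. For an $m\times n$ Gaussian dictionary with $m\ge Ck\log(en/k)$, HDA recovers every $k$-sparse signal up to a relative error $O(k\log(en/k)/m)$, and it is stable for compressible signals. The same quantity bounds the relative number of spurious spikes, and that bound is sharp. For random coefficients and $k\le m^{2/3-\varepsilon}$, recovery is exact, with error at most $3\sqrt{k}/t$ at time $t$. This passes the square-root limit of coherence arguments. The reason is that the network cancels its own spurious spikes.**

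## 1 Introduction

Sparse representations over redundant dictionaries are a basic tool of signal processing (Chen, Donoho, & Saunders, 1998) and a leading model of sensory coding (Olshausen & Field, 1996). Analog networks can compute them (Rozell, Johnson, Baraniuk, & Olshausen, 2008). For a signal with $k$ nonzero coefficients out of $n$, their guarantees require on the order of $k\log(n/k)$ measurements (Balavoine, Rozell, & Romberg, 2013).

Hu, Genkin, and Chklovskii (2012) asked whether spiking neurons can do as well without firing so fast that they imitate analog units. In their network, HDA, one spike takes a neuron from threshold all the way to zero. They proved that the firing rates solve the underdetermined system $Au=f$, with a residual of order $1/t$. Which of the many solutions is selected was left to simulations. On Gaussian dictionaries it appeared to be the sparse one.

Later theory changed either the spikes or the network. Following Barrett, Denève, and Machens (2013), Chou, Chung, and Lu (2019) proved that the same architecture approximately minimizes the $l_1$-norm when the spikes are sufficiently small relative to the threshold, in terms of a regularity parameter of the dictionary. Tang, Lin, and Davies (2017) proved convergence to the nonnegative Lasso for a network with bias currents and filtered synapses. Zhang, Yu, Zheng, and Eldar (2022) treated non-convex penalties. None of these results gives sparse recovery for HDA.

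The difficulty is that full-size spikes never let the network settle. Each of the $k$ active neurons keeps oscillating with unit amplitude and is coupled to every other neuron with a weight of order $1/\sqrt m$. The total crosstalk can therefore be of order $k/\sqrt m$. Coherence and exact recovery conditions (Tropp, 2004) keep the wrong neurons silent only while this ratio is small.

In this paper, we allow the wrong neurons to fire and control the consequences. First, we show that HDA is a stable approximate decoder for all signals with the same order of measurements as analog methods. Second, for the signal distribution used in the first experiment of Hu et al. (2012), we prove exact recovery up to $k=m^{2/3-\varepsilon}$.

We define the network in §2 and study the path traced by its state in §3. The guarantee for all signals and its sharpness are proved in §4, and exact recovery in §5. In §6 we state what remains open.

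## 2 Problem statement and existing tools

Let $A\in\mathbb R^{m\times n}$, $n>m$, have unit columns $A_i$, and let $f=Au$. The threshold $\lambda$ of HDA also equals its spike size, so it only sets the unit of time. We take $\lambda=1$. For general $\lambda$, replace $t$ by $t/\lambda$ in our bounds.

Let $N_i(t)$ be the number of positive minus the number of negative spikes of neuron $i$. The membrane potentials and the output are
$$v=A^Ty,\qquad y=tf-AN,\qquad \hat u(t)=N(t)/t. \tag{1}$$
The variable $y$ is the dual state of Chou et al. (2019). Initially $N=0$. Whenever $\|v\|_\infty\ge1$, a neuron with the largest $|v_i|$ fires, and $N_i$ changes by $\operatorname{sgn}v_i$. This repeats, in zero time, until $\|v\|_\infty<1$. We call such a sequence of spikes a *cascade*. This is continuous-time HDA, with the firing order that Hu et al. prescribe for its event-driven version. Ties may be broken arbitrarily.

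Put $z=tu-N$ and $E=A^TA-I$, so that
$$v=z+Ez,\qquad u-\hat u=z/t .$$
We call $Ez$ the *crosstalk*.

A spike lowers $\frac12\|y\|_2^2$ by $|v_i|-\frac12\ge\frac12$. Between spikes this energy grows at the rate $\langle v,u\rangle\le\|u\|_1$. Hence, between states at times $t_1\le t_2$,
$$\#\{\text{spikes}\}+\|y(t_2)\|_2^2\le\|y(t_1)\|_2^2+2\|u\|_1(t_2-t_1). \tag{2}$$
In particular, the evolution is defined for all time.

The restricted isometry constant $\delta_s$ is the largest operator norm of a principal submatrix of $E$ of size at most $s$. A *Gaussian dictionary* has independent normalized Gaussian columns. The letters $C,c$ denote positive absolute constants that may change from line to line. We use four known facts.

**(F1)** With probability at least $1-C/n$, a Gaussian dictionary satisfies $\delta_s\le C\sqrt{s\log(en/s)/m}$ for all $s$ with $s\log(en/s)\le cm$ (Vershynin, 2012, Theorem 5.65).

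**(F2)** For a Gaussian dictionary, a fixed matrix $W$ and $1\le s\le m$,
$$\mathbb P\Big(\Big|\sum_{i,j}W_{ij}E_{ij}\Big|>C\|W\|_F\sqrt{s/m}\Big)\le2e^{-s}.$$
This is the Hanson–Wright inequality for independent vectors (Vershynin, 2018, §6.2).

**(F3)** Let $\xi$ be uniform on the unit sphere of $\mathbb R^m$. If a finite set $Y$ has pairwise distances at least $d$, then $\mathbb E\max_{y\in Y}\langle\xi,y\rangle\ge cd\sqrt{\log|Y|/m}$. An $h$-Lipschitz function of $\xi$ deviates from its mean by $\eta$ or more with probability at most $2e^{-cm\eta^2/h^2}$. These are Sudakov's inequality and concentration on the sphere (Vershynin, 2018, §7.4 and §5.1).

**(F4)** Let $u_1,\dots,u_k$ be independent and uniform on $[-\frac12,\frac12]$, and suppose $r\log(8\Omega)\log^3(9k)\le ck$. With probability at least $1-e^{-ck/r}$, every trigonometric polynomial $\Pi$ with at most $r$ frequencies from $\{0,\dots,\Omega\}$ and coefficient vector $\alpha$ satisfies $\sum_i|\Pi(u_i)|^2\le2k\|\alpha\|_2^2$ (Rudelson & Vershynin, 2008; Foucart & Rauhut, 2013, Theorem 12.32).

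## 3 Spike trains as continuous paths

Replace each jump of $z$ by a straight segment of length one, and parametrize the resulting path by its $l_1$ arc length $s$. Along a spike segment, $\|y\|_2$ does not increase. Let $V(s)=\max(1,\|v(s)\|_\infty)$. This function is 1-Lipschitz and equals 1 outside cascades. We first show that it is rarely large.

**Lemma 1:** During a cascade of $p$ spikes, $\int V^3\,ds\le Cp$ and $\max V\le C\log(2p)$.

**Proof:** Let $V_1=1,V_2,\dots,V_p$ be the values of $V$ just before the spikes. Fix $x\ge1$ and consider a maximal run of consecutive spikes with $V_a>x$. The state $y^*$ at the start of the run satisfies $\|A^Ty^*\|_\infty\le x+1$.

Since the largest potential fires, spike $a$ changes $\frac12\|y-y^*\|_2^2$ by at most $-V_a+(x+1)+\frac12$. The total change over the run is nonnegative. Summing over runs gives
$$\Phi(x):=\sum_a(V_a-x)_+\le\tfrac32\,\#\{a:V_a>x\}=-\tfrac32\Phi'(x),$$
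where $\Phi'$ is the right derivative. Thus $\Phi(x)\le\frac32p\,e^{-2(x-1)/3}$. Both claims follow, because $V\le V_a+1$ during spike $a$. ∎

For an integer $\ell\ge1$, define $\|x\|_{(\ell)}=\|x\|_2+\|x\|_1/\sqrt\ell$. The next estimate is the usual sorting argument of compressed sensing (Candès, 2008).

**Lemma 2:** For all $x,x'$, we have $|\langle x,Ex'\rangle|\le\delta_{2\ell}\|x\|_{(\ell)}\|x'\|_{(\ell)}$.

**Proof:** Sort the entries of $x$ by magnitude and cut them into groups of $\ell$. The $l_2$-norm of each group after the first is at most $\ell^{-1/2}$ times the $l_1$-norm of the preceding group. So the $l_2$-norms sum to at most $\|x\|_{(\ell)}$. Do the same for $x'$ and apply the definition of $\delta_{2\ell}$ to each pair of groups. ∎

**Lemma 3:** Suppose $\delta_{2\ell}\le\frac14$. Let $I=[a,b]$ have length at most $\ell$, and put $d=z(b)-z(a)$ and $V_I=V(a)+V(b)$. For every set $J$ of neurons,
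$$\|d\|_{(\ell)}\le C\sqrt{V_I\ell},\qquad \|d_J\|_{(\ell)}\le C\sqrt{V_I}\,\big(\sqrt{\|d_J\|_1}+\delta_{2\ell}\sqrt\ell\,\big).$$

**Proof:** We have $\|d_J\|_2^2=\langle d_J,v(b)-v(a)\rangle-\langle d_J,Ed\rangle$ and $\|d_J\|_1\le\ell$. By Lemma 2,
$$\|d_J\|_{(\ell)}^2\le2\|d_J\|_2^2+2\|d_J\|_1\le3V_I\|d_J\|_1+2\delta_{2\ell}\|d_J\|_{(\ell)}\|d\|_{(\ell)}.$$
Taking $J$ to be all neurons gives the first bound. Substituting it back gives the second. ∎

## 4 Performance guarantees for all signals

In this section we prove two theorems. Theorem 1 bounds the number of spurious spikes and the error of the output. Theorem 2 shows that the bound on spurious spikes has the correct order.

The intuition is an energy balance. Each spurious spike dissipates at least half a unit of energy. For a sparse signal, crosstalk from the active neurons must supply that energy. We bound the work done by crosstalk by splitting it over dyadic scales, as in Young's (1936) theory of integration.

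Let $\kappa$ be the power of two with $k\le\kappa<2k$, and put
$$\Delta=\sum_{\ell=1,2,4,\dots,\kappa}\delta_{2\ell}.$$
For a Gaussian dictionary with $m\ge Ck\log(en/k)$, summing the bounds in (F1) gives
$$\Delta^2\le Ck\log(en/k)/m. \tag{3}$$

**Theorem 1:** Suppose $\Delta\le\frac1{16}$. Let $u\in\mathbb R^n$ be arbitrary, let $S$ index its $k$ largest entries in magnitude, and let $\sigma=\|u_{S^c}\|_1$. Let $F(t)$ count the spikes of either sign fired outside $S$ up to time $t$. Then, for every $t>0$,
$$F(t)/t\le3\sigma+C\Delta^2\|u\|_1, \tag{4}$$
$$\|\hat u(t)-u\|_1+\sqrt k\,\|\hat u(t)-u\|_2\le C\big(\sigma+\Delta^2\|u\|_1+k/t\big). \tag{5}$$

**Proof:** Write $x=z_S$ and $p=z_{S^c}$. Let $L$ and $R$ be the $l_1$ lengths of the paths of $z$ and $p$ up to time $t$. Then $R=F(t)+\sigma t$, and $t\|u\|_1\le L\le3t\|u\|_1$ by (2). We will prove
$$R\le4\sigma t+C\Delta^2L, \tag{6}$$
which gives (4). If $L<1$ there are no spikes, so assume $L\ge1$.

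Each spike outside $S$ contributes at most $-\frac12$ to $\int\langle v,dp\rangle$, and the motion between spikes contributes at most $\sigma t$. Therefore
$$\int\langle v,dp\rangle\le-\tfrac12R+\tfrac32\sigma t. \tag{7}$$

*Partition.* Extend the path as a constant on each side of $[0,L]$. Let $\ell_0$ be the largest power of two not exceeding $\min(\kappa,L)$. Cut the line into blocks of length $\ell_0$ with a uniformly random offset, and keep those meeting $[0,L]$. Subdivide them dyadically down to length one.

Let $R_I$ be the length of the path of $p$ over an interval $I$. Put $U_\ell=\sum_{|I|=\ell}\ell V_I^3$, summing over the intervals just constructed. By Lemma 1,
$$\mathbb E\,U_\ell\le C\int_{-L}^{2L}V^3\,ds\le CL. \tag{8}$$

*Energy balance.* Let $P$ be the orthogonal projection onto the span of the columns in $S$, and let $P^\perp=I-P$. On a block $B=[a,b]$, define
$$\tilde y(s)=P^\perp y(a)+A(p(s)-p(a))=y(s)-Py(a)-A(x(s)-x(a)).$$
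Since $P^\perp y(b)=P^\perp\tilde y(b)$,
$$\tfrac12\|P^\perp y(b)\|_2^2-\tfrac12\|P^\perp y(a)\|_2^2\le\int_B\langle\tilde y,A\,dp\rangle=\int_B\langle v,dp\rangle-X_B-Y_B,$$
where
$$X_B=\langle Py(a),A(p(b)-p(a))\rangle,\qquad Y_B=\int_B\langle E(x(s)-x(a)),dp(s)\rangle .$$
Summing over blocks, and using $y(0)=0$ and (7), we get
$$R\le3\sigma t+2\sum_B(|X_B|+|Y_B|). \tag{9}$$

*The terms $X_B$.* Write $Py(a)=Aw$ with $w$ supported on $S$. Then $\|w\|_2\le2\|v_S(a)\|_2\le2\sqrt k\,V(a)$. Also $\|w\|_2\le2\|y(a)\|_2\le C\sqrt L$ by (2). Hence $\|w\|_{(\kappa)}\le CV_B\sqrt{\ell_0}$. We apply Lemma 2 at scale $\kappa$, the inequality $\|\cdot\|_{(\kappa)}\le\|\cdot\|_{(\ell_0)}$, and Lemma 3:
$$|X_B|\le C\Delta V_B^{3/2}\sqrt{\ell_0}\,\big(\sqrt{R_B}+\Delta\sqrt{\ell_0}\big).$$
By Cauchy–Schwarz, $\sum_B|X_B|\le C\Delta(\sqrt{U_{\ell_0}R}+\Delta U_{\ell_0})$.

*The terms $Y_B$.* Define $Y_I$ in the same way for every interval $I$. If an interval has left half $I$ and right half $I'$, then
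$$Y_{I\cup I'}=Y_I+Y_{I'}+\langle E\,x[I],p[I']\rangle,$$
where brackets denote increments. For $|I|=\ell$, Lemmas 2 and 3 bound the last term in absolute value by
$$C\delta_{2\ell}\sqrt{V_IV_{I'}\ell}\,\big(\sqrt{R_{I'}}+\Delta\sqrt\ell\big).$$
On an interval of length one, $|Y_I|\le\delta_2R_I$. Thus
$$\sum_B|Y_B|\le\delta_2R+C\sum_{\ell<\ell_0}\delta_{2\ell}\big(\sqrt{U_\ell R}+\Delta U_\ell\big),$$
with $\ell$ running over powers of two.

We insert both estimates in (9) and average over the offset. By (8) and $R\le L$,
$$R\le3\sigma t+C\Delta\sqrt{LR}+C\Delta^2L .$$
Bounding the middle term by $R/4+C\Delta^2L$ proves (6).

*The output.* After any cascade at time $t$, we have $\|v\|_\infty\le1$. Also $\|z\|_1\le\sqrt k\|z\|_2+R$. Lemma 2 gives
$$\|z\|_2^2=\langle z,v\rangle-\langle z,Ez\rangle\le\sqrt k\|z\|_2+R+\tfrac1{16}\big(2\|z\|_2+R/\sqrt k\big)^2 .$$
Hence $\|z\|_2\le C(\sqrt k+R/\sqrt k)$ and $\|z\|_1\le C(k+R)$. Dividing by $t$ and using (6) proves (5). ∎

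For a $k$-sparse signal, $\sigma=0$ and $\|u\|_1\le\sqrt k\|u\|_2$. By (3), the limiting relative error on a Gaussian dictionary is then at most $Ck\log(en/k)/m$ in both norms, for all such signals at once.

**Theorem 2:** Let $A$ be a Gaussian dictionary, put $\rho^2=k\log(en/k)/m$, and suppose $C/k\le\rho^2\le c$. With probability at least $1-C/n-e^{-ck}$, there are a $k$-sparse signal $u$ and a time $t$ with $F(t)/t\ge c\rho^2\|u\|_1$.

**Proof:** Let $J$ be a fixed set of $b\le k$ neurons, with $b$ chosen below, and work on the event (F1). Given the columns in $J$, the inner products of the other columns with the unit vector along $A\mathbf 1_J$ are independent. Their density is at least $c\sqrt m\,e^{-ms^2}$ for $|s|\le\frac12$. So each has magnitude at least $c\sqrt{\log(en/k)/m}$ with probability at least $4k/n$.

With probability at least $1-e^{-ck}$, there are $k$ such columns. Let $u$ carry the signs of their inner products. Then $\langle A\mathbf 1_J,f\rangle\ge c_0\rho\sqrt{kb}$ and $\|f\|_2^2\le2k$.

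Spikes do not increase $\|y\|_2$, so $\|y(t)\|_2\le t\|f\|_2$. The number of spikes by time $t$ is at most $2\int_0^t\langle y,f\rangle\le2t^2k$. Also $\|AN\|_2\le2t\|f\|_2$. For $t\le\frac12$ and $b\le t^2k$, (F1) therefore gives $\|N\|_2\le4t\sqrt k$ and
$$|\langle\mathbf 1_J,EN\rangle|\le\delta_{\lfloor3t^2k\rfloor}\sqrt b\,\|N\|_2\le Ct^2\sqrt{\log(1/t)}\,\rho\sqrt{kb}.$$
Fix $t$ as an absolute constant so small that this is at most $c_1\rho\sqrt{kb}$, where $c_1=c_0t/2$. From $\langle\mathbf 1_J,v\rangle\le b$ we obtain
$$F(t)\ge\sum_{j\in J}N_j\ge c_1\rho\sqrt{kb}-b.$$
Choose $b=\lfloor c_1^2\rho^2k/4\rfloor$. The assumptions ensure $1\le b\le t^2k$, and then $F(t)\ge b\ge c\rho^2\|u\|_1$. ∎

## 5 Exact recovery beyond the square root

Spurious spikes need not bias the output, because spikes of opposite signs cancel in $N$. We now show that for random signals the net count of spurious spikes stays bounded forever.

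**Theorem 3:** Fix $\varepsilon>0$ and $D>1$, and let $m<n\le m^D$ and $k\le m^{2/3-\varepsilon}$. Let $A$ be a Gaussian dictionary. Let $u$ be supported on a fixed set $S$ of size $k$, with entries uniform on $[-\frac12,\frac12]$, independent of each other and of $A$. With probability tending to one as $m\to\infty$,
$$\|\hat u(t)-u\|_2\le3\sqrt k/t\qquad\text{for all }t>0 .$$

The proof rests on an asymmetry. A neuron outside $S$ with zero net count needs crosstalk of size one to fire. Once its count is $\pm1$, its own contribution to $v_j$ puts it at the opposite threshold, and any crosstalk of the appropriate sign undoes the spike. We divide time into epochs. These are long enough for the crosstalk on almost every neuron to take both signs, but too short for it to reach size one.

To control crosstalk, we compare the active neurons with uncoupled sawtooth oscillators. At a typical time, about $k\sqrt{k/m}$ of them are so close to threshold that we cannot predict whether they have fired. Their joint effect on another neuron is at most about $k^{3/2}/m$, which explains the exponent $2/3$.

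### 5.1 Scales and notation

Take $m$ large. We write $X\lesssim Y$ if $X\le(\log m)^{C}Y$, and $X\ll Y$ if $X\le m^{-c}Y$. In these two definitions the constants may depend on $\varepsilon$ and $D$. "With high probability" means with probability tending to one. We assume (F1), so that $\delta_s\lesssim\sqrt{s/m}$ for $s\le4k$.

Suppose first that $k\le\sqrt m/\log m$, so that $k\delta_2\le\frac14$. While $z$ is supported on $S$, we have $\|v_{S^c}\|_\infty\le\frac14\|z\|_\infty\le\frac13\|v_S\|_\infty$. Thus no neuron outside $S$ ever fires, and $\|z\|_2\le2\|v_S\|_2\le2\sqrt k$ outside cascades. From now on, $k>\sqrt m/\log m$.

Set
$$\gamma=m^{\varepsilon/10},\quad \tau=\gamma^2\sqrt{\frac km},\quad K=\Big\lceil\frac{\sqrt m}{\gamma^3}\Big\rceil,\quad \beta=\frac{\sqrt m}{\gamma},\quad \Lambda=\frac m{\gamma^5k},\quad r=\Big\lfloor\frac{\gamma^4k^2}m\Big\rfloor .$$
Substitution gives
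$$1\ll\tau k\ll K\ll\beta\ll k,\qquad 1\ll\Lambda\le r\Lambda\ll k,\qquad K\sqrt r\ll k, \tag{10}$$
$$r\gg\frac kK+\frac{k^2}{\beta^2},\qquad K\gg\frac{k^2}m+\frac{\gamma k}\Lambda+\frac{k^3}{m\beta}. \tag{11}$$
Let $T_0=\lceil e^\Lambda\rceil$ and $T=r(T_0+m+1)$, so that $\log T\le2\Lambda$. *Cycle* $q$ is the time interval $[q,q+1)$. We group the cycles into consecutive *epochs* of $T$ cycles.

Let $g$ be the continuous, odd, 1-periodic function equal to $s-\frac12$ on $[\tau,1-\tau]$ and linear on $[-\tau,\tau]$. Let $\chi(s)=(2-\operatorname{dist}(s,\mathbb Z)/\tau)_+$, which has mean $4\tau$. We apply these functions coordinatewise on $S$ and extend the resulting vectors by zero. Define
$$\phi(t)=\tfrac12\operatorname{sgn}u+g(ut),\qquad \nu(t)=\sum_{i\in S}\chi(u_it).$$
The vector $\phi$ is the reference sawtooth. The number of phases $u_it$ within $\tau$ of an integer is at most $\nu(t)$.

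To handle all starting times $q_0$ together, we replace $uq_0$ modulo 1 by an arbitrary initial phase $\theta\in[0,1)^S$. By *rounding* we mean rounding $\theta$ and elapsed times to grids of mesh $m^{-5}$. Since $g$ and $\chi$ are $(1/\tau)$-Lipschitz, rounding changes $\nu$ and each coordinate of $E\phi$ by at most $m^{-2}$.

### 5.2 Properties of the sawtooth

With high probability,
$$\#\{i\in S:|u_i|<\tau\}\le3\tau k,\qquad \|E\operatorname{sgn}u\|_\infty\le\frac\tau2,\qquad \min_{1\le d\le T}\sum_{i\in S}\sin^2(\pi u_id)\ge\frac k4. \tag{12}$$
The first claim follows from Chernoff's inequality, and the second from (F2). In the third, each term has mean greater than $\frac13$. Apply Hoeffding's inequality on a grid of mesh $\frac1{100}$ in $d$, using $\log T\ll k$.

**Lemma 4:** With high probability over $u$, the following holds for $h=g$ and for $h=\chi-4\tau$. For all $\theta$, all $Q\subset\{0,\dots,T\}$ with $|Q|\le r$, all times $t_q\in[q,q+1]$ and all real $\alpha_q$,
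$$\Big\|\sum_{q\in Q}\alpha_q\,h(\theta+ut_q)\Big\|_2\lesssim\sqrt k\,\|\alpha\|_2 .$$

**Proof:** By (10), (F4) applies with $\Omega=m^2(T+1)$. By continuity, assume $t_q<q+1$. For an integer $1\le l\le m^2$, write $lt_q=n_q+\omega_q$ with $n_q\in\mathbb Z$ and $0\le\omega_q<1$. The $n_q$ are distinct. Expand $e^{2\pi\mathrm iu_i\omega_q}$ in its power series and apply (F4) to each term. Since $|2\pi u_i|\le\pi$,
$$\Big\|\sum_q\alpha_qe^{2\pi\mathrm il(\theta+ut_q)}\Big\|_2\le e^\pi\sqrt{2k}\,\|\alpha\|_2 .$$
Negative $l$ follow by conjugation. Both choices of $h$ have mean zero and Fourier coefficients bounded by $C\min(1/|l|,1/(\tau l^2))$. Sum over $l$, using the trivial bound $\sqrt{kr}\,\|\alpha\|_2$ for $|l|>m^2$. ∎

Two quantities measure how unusual a cycle is:
$$\nu_q=\max_{t\in[q,q+1]}\nu(t),\qquad B_q=\sum_{i\in S}\Big\lfloor\frac4\tau\max_{t\in[q,q+1]}|(Eg(ut))_i|\Big\rfloor^2 .$$
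We set both to zero for $q<0$. Call a set $Q$ of integers *admissible* if it has at most $r$ elements and diameter at most $T$. For a sequence $a$, let
$$\|a\|_*=\sup_{Q\text{ admissible}}\Big(\sum_{q\in Q}a_q^2\Big)^{1/2}.$$
This is a norm, and it is invariant under shifts.

**Lemma 5:** With high probability, $\|(\nu_q)\|_*\lesssim k$, and $\sum_{q\in Q}B_q\le k$ for every admissible $Q$.

**Proof:** Fix $u$ satisfying Lemma 4. Discard negative elements of $Q$, and shift $Q$ to start at zero by absorbing the shift in $\theta$.

Let $t_q$ attain $\nu_q$, and put $\alpha_q=\nu_q-4\tau k$. Take the inner product of the sum in Lemma 4, for $h=\chi-4\tau$, with $\mathbf 1_S$. This gives $\|\alpha\|_2^2\lesssim k\|\alpha\|_2$. The first claim follows, since $\tau k\sqrt r\ll k$.

Suppose $\sum_{q\in Q}B_q>k$. Let $\alpha_{qi}$ be the integer part appearing in $B_q$, attained at time $t_{qi}$ and given the sign of the crosstalk there. Then $|\alpha_{qi}|\le2k\delta_2/\tau\ll\sqrt k$. We can therefore set some of these integers to zero so that $k\le\sum\alpha_{qi}^2\le2k$.

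After rounding, form the matrix $W$ whose row $i$ is $\sum_q\alpha_{qi}\,g(\theta+ut_{qi})$. By construction and by Lemma 4,
$$\sum_{i,j}W_{ij}E_{ij}\ge\tau k/5,\qquad\|W\|_F\lesssim k .$$
There are $m^{5k}$ choices of $\theta$ and at most $(T+2)^r$ choices of $Q$. For each, there are at most $m^{Ck}$ choices of the nonzero integers, their positions and their times. So $W$ belongs to a family, independent of $A$, whose cardinality has logarithm $\lesssim k$.

Apply (F2) with $s=\gamma k$. With high probability, every member of the family satisfies $|\sum W_{ij}E_{ij}|\lesssim k\sqrt{\gamma k/m}\ll\tau k$. On that event no such $Q$ exists. ∎

**Lemma 6:** With high probability, for every integer $q_0\ge0$, all but at most $\lceil\gamma k/\Lambda\rceil$ neurons $j\notin S$ have both of the following properties.

1. $|(E\phi(t))_j|<\frac12$ for all $t\in[q_0,q_0+T]$.
2. There are $t_+,t_-\in[q_0,q_0+T_0]$ with $\nu(t_\pm)\le K$ and $\pm(E\phi(t_\pm))_j\ge c\gamma^{-5/2}$.

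**Proof:** Condition on $u$ satisfying the first and third claims of (12), and on columns in $S$ satisfying $\|E_{SS}\|\le\frac12$. Fix a rounded initial phase $\theta$, and evaluate $\phi$ and $\nu$ along $\theta+ut$. For $j\notin S$, we have $(E\phi)_j=\langle A_j,A\phi\rangle$ with $\|A\phi\|_2\le2\sqrt k$.

By (F3), the probability that $|(E\phi)_j|>\frac13$ at some grid time in $[0,T]$ is at most $CTm^5e^{-cm/k}\le e^{-\Lambda}$.

By (12), the average of $\nu$ over $[0,T_0]$ is at most $C\tau k\ll K$. So we can choose at least $T_0/4$ times, at mutual distance at least one, at which $\nu\le K/2$. For two of them, $t$ and $t'$, all but $K$ indices $i\in S$ have phases farther than $\tau$ from the integers at both times. For these indices,
$$|\phi_i(t)-\phi_i(t')|\ge\operatorname{dist}(u_i(t-t'),\mathbb Z)\ge|\sin\pi u_i(t-t')|/\pi .$$
By (12), the corresponding points $A\phi(t)$ are $c\sqrt k$-separated. By (F3), the maximum of $\langle A_j,A\phi(t)\rangle$ over them exceeds $c\sqrt{k\Lambda/m}=c\gamma^{-5/2}$, except with probability $2e^{-c\Lambda}$. The same holds for $-A_j$.

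These events are independent for different $j$. The probability that $b=\lceil\gamma k/\Lambda\rceil$ neurons fail is at most $(Cne^{-c\Lambda})^b\le e^{-c\gamma k}$. Take a union bound over the $m^{5k}$ rounded phases, and then undo the rounding. ∎

The rest of the argument is deterministic, given (F1), (12) and Lemmas 4–6.

### 5.3 The network follows the sawtooth

Stop the trajectory as soon as $K$ neurons outside $S$ have nonzero net count. On the stopped trajectory, $z$ has at most $2k$ nonzero entries. Whenever $\|v\|_\infty\le1$, it follows that
$$\|z\|_2\le2\|v_{\operatorname{supp}z}\|_2\le3\sqrt k. \tag{13}$$
It therefore suffices to prove that the trajectory is never stopped.

By (2) and (13), each cycle contains at most $Ck$ spikes, and $\|z\|_2\le C\sqrt k$ also during cascades. Lemma 1 gives $V\lesssim1$.

Let $e=z-\phi(t)$, and define
$$a_q=K+\max_{\text{cycle }q}|\operatorname{supp}e_S|\le2k,$$
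with $a_q=0$ for cycles outside the stopped trajectory. For $J=\operatorname{supp}e$, we have $\|z_J\|_2\le\|v_J\|_2+\|(Ez)_J\|_2\lesssim\sqrt{|J|}+k/\sqrt m$. Since $|\phi_i|\le1$ and $k^2/m\ll K$, whenever $|\operatorname{supp}e|\le a$ with $a\ge K$,
$$\|e\|_2\lesssim\sqrt a,\qquad\|e\|_1\lesssim a,\qquad\|Ee\|_\infty\lesssim a/\sqrt m. \tag{14}$$

**Lemma 7:** For $\eta\ge\tau/2$, the number of neurons $j$ with $|(Ee)_j|\ge\eta$ somewhere in cycle $q$ is $\lesssim ka_q/(m\eta^2)$.

**Proof:** Parametrize the cycle by the sum of the $l_1$ arc lengths of $z$ and $\phi$. The total is at most $Ck$. Let $\ell_0$ be the largest power of two not exceeding $a_q$. Every value of $e$ is the sum of three kinds of terms:

- its value at a multiple of $\ell_0$, which we assign to scale $\ell_0$;
- at most one dyadic increment at each scale $\ell=1,2,4,\dots,\ell_0/2$;
- a remainder of $l_1$-norm at most one.

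The remainder contributes at most $\delta_2\ll\eta$ to any coordinate of $Ee$. At scale $\ell$ there are $O(k/\ell)$ possible vectors $d$, and each satisfies $\|d\|_{(\ell)}\lesssim\sqrt\ell$. At scale $\ell_0$ this is (14). For increments it follows from Lemma 3 and $|\phi_i|\le1$.

If $|(Ee)_j|\ge\eta$, then $|(Ed)_j|\ge\eta/(C\log m)$ for one of these vectors. Suppose that $b\le\ell$ coordinates satisfy this inequality for a given $d$. Testing against their signs in Lemma 2 gives $b\eta\lesssim\sqrt{\ell/m}\,\sqrt b\,\sqrt\ell$, so $b\lesssim\ell^2/(m\eta^2)$.

Since $\ell/(m\eta^2)\le C\gamma^{-4}$, this excludes $b=\ell$. It therefore bounds the full number of such coordinates. Summing over vectors and scales proves the lemma. ∎

**Lemma 8:** Write $\bar l=\max(1,l)$. At every point of the stopped trajectory whose time $t$ lies in cycle $q$,
$$|\operatorname{supp}e_S|\le K+\nu(t)+\sum_{l\ge0}\frac{B_{q-l}+\gamma^{-3}a_{q-l}}{\bar l^{\,2}}. \tag{15}$$
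Consequently, $\|a\|_*\lesssim k$.

**Proof:** Discard the neuron in mid-spike, if any, those with $|u_i|<\tau$, and those whose phase is within $\tau$ of an integer. Their number is at most $1+3\tau k+\nu(t)\le K+\nu(t)$.

Let $i\in S$ be a remaining neuron with $e_i\ne0$. By symmetry, suppose $u_i\ge\tau$. Then $\phi_i\in(\tau,1-\tau)$ is the fractional part of $u_it$, and $z_i-\phi_i$ is a nonzero integer. So $z_i<-\tau$ or $z_i>1+\tau$. We claim that at the present state or an earlier one, at some time $t'\le t$,
$$|(Ez)_i|\ge\tau(1+t-t'). \tag{16}$$

If $z_i<-\tau$, consider the last positive spike of $i$. It exists because $z_i$ starts at zero and only positive spikes decrease it. Just before that spike, $v_i\ge1$ and $z_i\le1-\tau-u_i(t-t')$. This gives (16).

If $z_i>1+\tau$ outside a cascade, (16) holds now, because $v_i\le1$. Inside a cascade, the same argument applies to the start of the cascade, unless $i$ has since fired a negative spike. In that case, just before the last such spike, $z_i>\tau$ and $v_i\le-1$. This again gives (16), with $t'=t$.

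Let $t'$ lie in cycle $q-l$, so that $1+t-t'\ge\bar l$. We have $Ez=\frac12E\operatorname{sgn}u+Eg(ut')+Ee$. By (12), either $|(Eg(ut'))_i|\ge\bar l\tau/4$ or $|(Ee)_i|\ge\bar l\tau/2$. The first holds in that cycle for at most $B_{q-l}/\bar l^{\,2}$ neurons. By Lemma 7, the second holds for $\lesssim\gamma^{-4}a_{q-l}/\bar l^{\,2}$ neurons. This proves (15).

Now take the maximum over the cycle and apply $\|\cdot\|_*$. Since $\sum_l\bar l^{\,-2}<3$,
$$\|a\|_*\le2K\sqrt r+\|(\nu_q)\|_*+3\|B\|_*+3\gamma^{-3}\|a\|_* .$$
The left side is finite, so Lemma 5 and (10) finish the proof. ∎

### 5.4 Spurious spikes cancel

**Proof of Theorem 3:** Call cycle $q$ *bad* if $a_q>\beta$ or $B_q>K$. By Lemmas 5 and 8 and by (11), an epoch cannot contain $\lceil r/2\rceil$ cycles of either kind. Hence each epoch contains fewer than $r$ bad cycles, and within an epoch
$$\sum_{q:\,a_q>\beta}a_q\le\|a\|_*^2/\beta\lesssim k^2/\beta. \tag{17}$$

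*Few counts leave zero.* Call $j\notin S$ *excited* in an epoch if $|(Ez)_j|\ge1$ somewhere in that epoch, on the stopped trajectory. A neuron that is not excited cannot fire while $z_j=0$.

An excited neuron has $|(E\phi)_j|\ge\frac12$ or $|(Ee)_j|\ge\frac12$ at some point. By Lemma 6 and (11), the first happens for $\ll K$ neurons. By (14), the second is impossible in a cycle with $a_q\le\beta$. By Lemma 7, (17) and (11), in the other cycles it happens for $\lesssim k^3/(m\beta)\ll K$ neurons in total. So each epoch has $\ll K$ excited neurons.

*Almost all counts return to zero.* Consider an epoch that is completed without stopping. Divide it into $r$ stretches of $T_0+m+1$ cycles. One stretch contains no bad cycle. Let $q_0$ be the time $m$ cycles after its start.

Suppose $t\in[q_0,q_0+T_0]$ and $\nu(t)\le K$. In (15), the terms with $l\le m$ involve no bad cycles. The remaining terms total at most $Ck/m$, because $B_q\le k$ and $a_q\le2k$. Thus $|\operatorname{supp}e|\le CK$, and (14) gives
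$$\|Ee\|_\infty\lesssim\gamma^{-3}\ll\gamma^{-5/2}.$$

Let $j$ have property 2 of Lemma 6 for this $q_0$. Then $(Ez)_j>0$ at time $t_+$ and $(Ez)_j<0$ at time $t_-$. After any cascades at these times, $|z_j+(Ez)_j|\le1$, and $z_j=-N_j$ is an integer. Therefore
$$z_j(t_+)\le0\le z_j(t_-).$$
Since $z_j$ changes in unit steps, it vanishes at some state in the epoch. Unless $j$ is excited, it stays zero until the epoch ends. So at the end of the epoch, $\ll K$ counts outside $S$ are nonzero.

*Conclusion.* Every epoch that is reached, including the first, starts with $\ll K$ nonzero counts outside $S$. During the epoch, only excited neurons can join them. All bounds are uniform over epochs, so the number never reaches $K$. The trajectory is never stopped, and (13) holds at all times. ∎

## 6 Summary

We have shown that HDA performs sparse recovery with spikes as large as its threshold. With on the order of $k\log(n/k)$ Gaussian measurements, it approximates every sparse or compressible signal, and its spurious spiking obeys a bound of optimal order. For random signals with $k\le m^{2/3-\varepsilon}$, its output converges to the signal itself at the rate $1/t$.

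We have not proved exact recovery between $k=m^{2/3}$ and the range $k\sim m/\log(n/m)$ reached by basis pursuit. In that interval, Theorem 1 leaves room for a small bias. Theorem 2 does not show that such a bias occurs, since it counts spurious spikes over a finite time. Our results also concern the continuous-time network with constant input. The synchronous discrete-time algorithm and time-varying noise would need separate arguments.
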